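# How Far an Armijo Step Can Be Stretched in Spectral Conjugate Gradient Methods for Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended spectral conjugate gradient method of Hu and Wan multiplies an Armijo step by a bounded factor. We ask how large the bound may be if the method is to converge on every convex function on $R^n$ with Lipschitz gradient and bounded level sets. The factors are assumed to stay away from zero, and the conjugacy coefficient is a fixed multiple $\tau\in[-1,1]$ of the Fletcher–Reeves value. For $\tau\ne0$ and $n\ge2$, no factor above 1 is admissible. For $\tau=0$, some stretching is admissible in every dimension, although the objective may then increase. With Armijo constant $\delta$, the critical factor tends to $\max\{1,2\delta\}$ as $n\to\infty$. Its excess over 1 is polynomially small in $n$ for $\delta=1/2$, and doubly exponentially small for each $\delta<1/2$. For small $\delta$ the excess is $\exp(-\Theta(1/\delta)^{n/2})$, uniformly in $n\ge2$. In dimension one the critical factor is $1+\delta$.

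**Keywords:** *Unconstrained optimization; spectral conjugate gradient method; Armijo line search; over-relaxation; global convergence.*

**AMS Subject Classification:** 90C25, 90C30, 52A23.

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is convex and differentiable, and write $g_k=\nabla f(x_k)$. Hu and Wan [1] proposed a class of spectral conjugate gradient methods $x_{k+1}=x_k+\alpha_kd_k$, $d_k=-\theta_kg_k+\beta_kd_{k-1}$, described by

$$g_k^Td_k=-\|g_k\|^2,\qquad |\beta_k|\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \alpha_k=c_k\tilde\alpha_k. \tag{2}$$

Here $\{c_k\}$ is bounded and $\tilde\alpha_k$ satisfies the Armijo condition

$$f(x_k+\tilde\alpha_kd_k)\le f(x_k)+\delta\tilde\alpha_kg_k^Td_k. \tag{3}$$

The conditions on the direction go back to [2,3]. The multiplier $c_k$ is the distinctive feature of [1], where it serves to include methods without line search.

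The convergence proof in [1] uses sufficient decrease for the multiplied step. Boundedness of $\{c_k\}$ alone cannot be enough: $f(x)=x^2/2$, $\delta\le1/2$, $\tilde\alpha_k=1$ and $c_k=2$ give $x_{k+1}=-x_k$. This leaves a natural question. *What is the largest bound on the multipliers that guarantees convergence?*

Multiplied steps are well understood for steepest descent on quadratics, where the exact step may be relaxed by a factor in $(0,2)$ [4]. Andrei [5] computes a multiplier from an additional gradient. For general convex functions, the convergence results in [6,7] and the path length bounds in [8,9] concern steps that decrease $f$. Polyak's argument [10] covers steepest descent with multipliers bounded by a constant below $2\delta$, as we recall in Theorem 2(a). We know of no result for general convex functions that allows a fixed multiplier above $\max\{1,2\delta\}$.

We study the question for $\beta_k=\tau\|g_k\|^2/\|g_{k-1}\|^2$ with fixed $\tau\in[-1,1]$. The objective is convex with Lipschitz gradient and bounded level sets, and $\inf c_k>0$. The critical bound $c^*$ behaves as follows, where $C$ is an absolute constant.

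| Case | Critical bound |
|---|---|
| $n=1$ | $c^*=1+\delta$ |
| $n\ge2$, $\tau\ne0$ | $c^*=1$ |
| $n\ge2$, $\tau=0$, fixed $\delta>1/2$ | $0\le c^*-2\delta\le O(1/n)$ |
| $n\ge2$, $\tau=0$, $\delta=1/2$ | $1/(Cn^2)\le c^*-1\le C(\ln n)/n$ |
| $n\to\infty$, $\tau=0$, fixed $\delta<1/2$ | $c^*-1=\exp(-e^{\Theta(n)})$ |
| $n\ge2$, $\tau=0$, $\delta\le1/C$ | $(C\delta)^{-n/2}\le\ln\frac1{c^*-1}\le(C/\delta)^{n/2}$ |

The main difficulty is that a stretched step can increase $f$ by an arbitrarily large amount. We control the resulting detours by an induction over the record values found by the line search.

Section 2 describes the method. Section 3 proves convergence, and Section 4 constructs cycles and collects the bounds in the main theorem. Section 5 lists what remains open.

## 2 Framework of the Method

Fix $\tau\in[-1,1]$. The search direction is

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\tau\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}\quad(k\ge1), \tag{4}$$

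where $\theta_k$ is the unique number for which $g_k^Td_k=-\|g_k\|^2$.

**Remark 1:** *The choice $\tau=1$ gives the modified Fletcher–Reeves direction of [2]. If $\tau=0$ or $n=1$, then $d_k=-g_k$.*

**Algorithm 1:**

**Step 0.** Take $\delta,\rho\in(0,1)$ and $x_0\in R^n$, and put $k:=0$.

**Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ from (4).

**Step 2.** Let $\tilde\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (3).

**Step 3.** Choose $c_k>0$, put $\alpha_k=c_k\tilde\alpha_k$ and $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and go to Step 1.

Throughout, $B$ is the Euclidean unit ball and $S^\circ$ is the polar of $S$. The letter $C$ denotes absolute constants, which may change from line to line.

## 3 Global Convergence

**Assumption 1:** The function $f$ is convex, its level sets are bounded, and its gradient is Lipschitz continuous with some constant $L$.

**Assumption 2:** $0<\inf_kc_k\le\sup_kc_k\le c$.

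The **critical multiplier** $c^*=c^*(n,\delta,\tau)$ is the supremum of the numbers $c$ for which every run of Algorithm 1 under Assumptions 1 and 2 either stops or satisfies $\liminf\|g_k\|=0$. We consider only infinite runs below.

The case $c=1$ follows from the argument of [1,2], which we repeat for completeness.

**Theorem 1:** For all $n,\delta,\tau$, we have $c^*\ge1$.

**Proof:** If $c_k\le1$, convexity shows that $\alpha_k$ also satisfies (3). Since $\|d_k\|\ge\|g_k\|$, backtracking gives
$$\tilde\alpha_k\ge\min\{1,2\rho(1-\delta)/L\}\,\|g_k\|^2/\|d_k\|^2.$$
Hence $\sum\|g_k\|^4/\|d_k\|^2<\infty$. The vector $d_k+g_k$ is the projection of $\beta_kd_{k-1}$ onto $g_k^\perp$, so $\|d_k\|^2/\|g_k\|^4\le\sum_{i\le k}\|g_i\|^{-2}$. These two facts exclude $\inf\|g_k\|>0$. ■

To go beyond $c=1$ we need three geometric lemmas, in which $n\ge2$. We use Milman's theorem on M-ellipsoids [12, Chapter 7]: *for every origin-symmetric convex body $S\subset R^n$ there is an origin-symmetric ellipsoid $E$ such that $C^n$ translates of $E$ cover $S$ and $C^n$ translates of $E^\circ$ cover $S^\circ$.* The use of a parallel body in the next proof is in the spirit of Dudley [13].

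**Lemma 1:** Let $S$ be an origin-symmetric convex body, and let $H\ni0$ be a compact convex set with $\operatorname{vol}(H+S)\le8^n\operatorname{vol}S$. Let a finite ordered index set be divided into consecutive blocks $W$. Suppose that $\xi_k\in H$, $a_k\in S^\circ$, $\omega_k\ge1$, $0<\varepsilon\le1$, and that

$$a_k^T(\xi_k-y)\ge\varepsilon\omega_k \tag{5}$$

holds for $y=0$, for $y=\xi_l$ with $l>k$, and for $y=2\xi_l$ with $l$ in a later block than $k$. Then

$$\sum_W\Big(\sum_{k\in W}\omega_k^2\Big)^{1/2}\le(C/\varepsilon)^{n/2}.$$

**Proof:** The hypotheses pass to subsets of the indices, and the left side is subadditive. We may therefore split the indices into $C^n$ groups and treat each separately. We may also apply a linear map to $\xi_k,H,S$ and its inverse transpose to the $a_k$.

*Reduction to the ball.* Make $B$ an M-ellipsoid of $S$. By a packing argument, $8^n$ translates of $2S$ cover $H$, so $\operatorname{vol}(H+B)\le C^n\operatorname{vol}B$. The segment $[0,a_k]$ is covered by $C^n$ unit balls, so $\|a_k\|\le C^n$. After splitting, all $a_k$ lie in one ball $q+B$ with $\|q\|\le C^n$.

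Let $F$ be the centered ellipsoid with semi-axis $1/(2+2\|q\|)$ along $q$ and all other semi-axes $1/2$. Then $a_k\in F^\circ$ and $\operatorname{vol}(H+F)\le C^n\operatorname{vol}F$. Mapping $F$ to $B$, we may assume

$$\|a_k\|\le1,\qquad \operatorname{vol}(H+B)\le C^n\operatorname{vol}B.$$

*The case where all $\|\xi_k\|\ge1$.* Here we allow $\varepsilon\le2$. Put $h_k=a_k^T\xi_k$. For $\varepsilon/2\le t\le h_k$ we claim that

$$\operatorname{vol}\{y\in[0,\xi_k]+B:\ a_k^Ty>h_k-t+\|a_k\|\}\ \ge\ C^{-n}\varepsilon^{n/2-1}\frac{t^2}{h_k}\operatorname{vol}B. \tag{6}$$

Let $t'=\min\{t,1\}$ and $\Gamma=\{y\in B:a_k^Ty>(1-t'/2)\|a_k\|\}$. This cap has diameter at most $2\sqrt{t'}$ and volume at least $C^{-n}t'^{(n+1)/2}\operatorname{vol}B$. The set in (6) contains the sum of $\Gamma$ and the segment $[(1-t/(2h_k))\xi_k,\xi_k]$. Its volume is thus at least
$$\frac{t\|\xi_k\|}{2h_k}\cdot\frac{\operatorname{vol}\Gamma}{\operatorname{diam}\Gamma}.$$
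Since $\|\xi_k\|\ge\max\{1,h_k\}$, we have $\|\xi_k\|t'\ge t$. Together with $t'\ge\varepsilon/2$ this gives (6).

The sets $D_k=\operatorname{conv}(\{0\}\cup\{\xi_l:l\ge k\})+B$ decrease. Let $\Delta_W$ be the decrease of $\operatorname{vol}D_k/\operatorname{vol}B$ across a nonempty block $W$, and put $h_W=\max_{k\in W}h_k$. Using (5) and (6) with $t=\varepsilon\omega_k$ for every $k\in W$, we get

$$\Delta_W\ge C^{-n}\varepsilon^{n/2+1}h_W^{-1}\sum_{k\in W}\omega_k^2.$$

Now take $k\in W$ with $h_k=h_W$. All points of later blocks satisfy $a_k^T\xi_l\le h_W/2$, so (6) with $t=h_W/2$ gives

$$\Delta_W\ge C^{-n}\varepsilon^{n/2-1}h_W.$$

The assertion follows from the geometric mean of these two bounds and $\sum_W\Delta_W\le C^n$.

*The other indices.* For $i\ge1$ consider those with $2^{-i}\le\|\xi_k\|<2^{1-i}$. If there are any, then $2^i\varepsilon\le2$. The previous case applies to $2^i\xi_k$, $2^i\varepsilon$ and $H=2B$, and gives the bound $(C/(2^i\varepsilon))^{n/2}$. Summing over $i$ completes the proof. ■

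Let $0<\mu\le1/4$. A **$\mu$-chain** consists of convex sets $K_0\supset\dots\supset K_N\ni0$, points $x_0,\dots,x_N$, and, for $k<N$, vectors $s_k\ne0$ and points $w_k\in K_k$, such that $\|w_k\|\le2\|x_k\|$ and

$$\mu\|s_k\|^2\le s_k^T(y-w_k)\le\|x_k-y\|^2-\|x_{k+1}-y\|^2+2\|s_k\|^2\qquad(y\in K_{k+1}). \tag{7}$$

In a chain, $s_k$ need not equal $x_{k+1}-x_k$.

**Lemma 2:** Divide the indices $k<N$ of a $\mu$-chain into consecutive blocks $W$. Let the numbers $\lambda_W$ at least double from each block to the next, and suppose $2\|x_k\|\le\lambda_W$ for $k\in W$. For $k\in W$ put $v_k=s_k/\lambda_W$ and $u_k=\min\{\|v_k\|,1\}$. Say that $k$ has class $j\ge1$ if $2^{-nj}<u_k\le2^{-n(j-1)}$. Let $Q_W=\sum_{k\in W}\|v_k\|^2$, and let $Q_{W,j}$ be the part of this sum from class $j$.

For each $j\ge1$ and $R\ge2$ there are integers $e_{W,j}\ge0$ and numbers $b_{W,j}\ge0$ with

$$Q_{W,j}\le\frac{4+4e_{W,j}+2Q_W}{R}+b_{W,j}^2,\qquad \sum_We_{W,j}\le nj,\qquad \sum_Wb_{W,j}\le j2^{-nj}\Big(\frac{CR}{\mu}\Big)^{n/2}. \tag{8}$$

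**Proof:** Put $\sigma=2^{-nj}$, $\hat v_k=v_k/\|v_k\|$, $\xi_k=w_k/\lambda_W\in B$, and $H_k=\operatorname{conv}(\{0\}\cup\{\xi_l:l\ge k\})$. For $k\in W$, the convex set $K_{k+1}/\lambda_W$ contains $H_{k+1}$, and it contains $2\xi_l$ for all $l$ in later blocks. By (7), each such point $y$ satisfies

$$\hat v_k^T(y-\xi_k)\ge\mu\|v_k\|. \tag{9}$$

The numbers $V_k=(\operatorname{vol}(H_{k+1}+\sigma B)/\operatorname{vol}B)^{1/n}$ are nonincreasing and lie in $[\sigma,2)$. Call a maximal interval on which $\lfloor\log_2V_k\rfloor$ is constant an *epoch*. There are at most $nj+1$ epochs. Let $e_{W,j}+1$ be the number that meet $W$. Then $\sum_We_{W,j}\le nj$.

Fix an epoch $J=[p,q]$ and put $P=H_{q+1}+\sigma B$. The function $z\mapsto\operatorname{vol}(P\cap(2z-P))$ vanishes outside $P$ and has integral $2^{-n}(\operatorname{vol}P)^2$. Hence, as in [14], there is $z'\in P$ such that $S=(P-z')\cap(z'-P)$ has volume at least $2^{-n}\operatorname{vol}P$. It follows that

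$$\operatorname{vol}(H_{p+1}+S)\le2^n\operatorname{vol}(H_{p+1}+\sigma B)\le4^n\operatorname{vol}P\le8^n\operatorname{vol}S.$$

Choose $z\in H_{q+1}$ with $\|z-z'\|\le\sigma$. Call an index $k\in J$ of class $j$ *good* if $\hat v_k^T(z-\xi_k)>R\|v_k\|$, and *bad* otherwise.

Summing (7) over $W\cap J$ with $y=\lambda_Wz$ gives

$$\sum_{k\in W\cap J}v_k^T(z-\xi_k)\le4+2\sum_{k\in W\cap J}\|v_k\|^2.$$

All terms on the left are nonnegative. Summing over the epochs, we see that the good indices contribute at most the first term in the bound for $Q_{W,j}$. Let $b_{W,j}^2$ be the contribution of the bad indices.

For bad $k$ we have $\hat v_k^T(z-\xi_k)\le Ru_k$, because the left side is also at most $2$. Since $z'+S\subset H_{k+1}+\sigma B$, inequality (9) gives

$$\max_{x\in S}(-\hat v_k^Tx)\le\hat v_k^T(z-\xi_k)+2\sigma\le2Ru_k.$$

Thus Lemma 1 applies to the bad indices $k>p$ of $J$, with

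$$H=H_{p+1},\qquad a_k=-\frac{\hat v_k}{2Ru_k},\qquad \omega_k=\frac{\|v_k\|}{u_k},\qquad \varepsilon=\frac{\mu}{2R}.$$

For the index $p$, (9) with $y=0$ gives $\omega_p\le1/\mu$. Finally, $\|v_k\|\le2^n\sigma\omega_k$ in class $j$. Therefore
$$\sum_Wb_{W,j}\le2^n\sigma(nj+1)\big((CR/\mu)^{n/2}+1/\mu\big),$$
which implies the last bound in (8). ■

**Lemma 3:** For a $\mu$-chain put $Q=\sum_{k<N}\|s_k\|^2$.

(i) We have $Q\le\exp((C/\mu)^{n/2})\|x_0\|^2$.

(ii) Let $\mu=1/8$ and $\gamma\ge0$, and put $E_k(y)=\|x_k-y\|^2-\|x_{k+1}-y\|^2+\gamma\|s_k\|^2$. Suppose that

$$2|s_k^T(y-y')|\le E_k(y)+E_k(y')\qquad(y,y'\in K_{k+1}). \tag{10}$$

Suppose also that there are vectors $t_k$ with $w_k+t_k\in K_k$, $\|t_k\|\le2\|s_k\|$ and $s_k^Tt_k\ge\|s_k\|^2/4$. Then $Q\le Cn^2(\|x_0\|^2+\gamma Q)$.

**Proof:** We may assume $N\ge1$. Then (7) with $y=0$ shows that $x_0\ne0$.

(i) Put $r_k^2=\|x_0\|^2+2\sum_{i<k}\|s_i\|^2$. By (7), $\|x_k\|\le r_k$. Starting at $t=0$, form blocks $W=[t,t')$, where $t'$ is the first index with $r_{t'}\ge2r_t$, and put $\lambda_W=4r_t$. Discard the indices after the last complete block. They increase $r_k$ by a factor below 2.

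For each block, $32Q_W=(r_{t'}/r_t)^2-1\ge3$, so $4+2Q_W\le45Q_W$. Apply (8) with $R=90\cdot2^j$, sum over $j$, and absorb $Q_W/2$ into the left side:

$$Q_W\le\sum_j\big(2^{-j}e_{W,j}+2b_{W,j}^2\big).$$

Since $\sqrt e\le e$ for integers $e\ge0$,

$$\sum_W\sqrt{Q_W}\le\sum_j\big(nj2^{-j/2}+j2^{-nj/2}(C/\mu)^{n/2}\big)\le(C/\mu)^{n/2}.$$

Now $r_{t'}/r_t\le\exp\sqrt{32Q_W}$, so $r_N\le2r_0\exp((C/\mu)^{n/2})$. This proves (i).

(ii) Rescale so that $\|x_0\|^2+\gamma Q=1/4$. Taking $y=y'=0$ in (10) gives $\|x_k\|\le1/2$. Hence $\|w_k\|\le1$, and $\|s_k\|\le8$ by (7).

Apply Lemma 2 with a single block and $\lambda_W=1$, using $R=2^{j-j_0+2}$ for $j>j_0$. If $j_0$ is a large enough absolute constant, then $b_{W,j}\le j2^{-nj/2}$. The classes $j>j_0$ therefore contribute at most $Q/2+Cn$ to $Q$.

The remaining indices form at most $Cn$ groups $G$, in each of which the lengths $\|s_k\|$ differ by a factor at most 2. It suffices to prove that $Q_G=\sum_{k\in G}\|s_k\|^2\le Cn$.

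Summing (10) over $k<l$ with $y=w_l$ and $y'=w_l+t_l$ gives $\sum_{k<l}|s_k^Tt_l|\le C$. For $k,l\in G$ we also have $|s_k^Tt_l|\le4\|s_l\|^2$. So the matrices $P_k=I+\sum_{l\in G,\,l>k}t_lt_l^T$ satisfy
$$\sum_{k\in G}s_k^TP_ks_k\le CQ_G.$$
Put $\pi_k=t_k^TP_k^{-1}t_k\le C$. By the Cauchy–Schwarz inequality,
$$Q_G/4\le\sum_{k\in G}s_k^Tt_k\le\Big(CQ_G\sum_{k\in G}\pi_k\Big)^{1/2}.$$
The usual determinant argument (see [15]) now gives

$$Q_G\le C\sum_{k\in G}\ln(1+\pi_k)=C\ln\det\Big(I+\sum_{k\in G}t_kt_k^T\Big)\le Cn\ln\Big(1+\frac{4Q_G}{n}\Big).$$

Hence $Q_G\le Cn$. ■

We can now prove convergence with stretched steps. The theorem needs neither a Lipschitz gradient nor a particular way of finding the Armijo step.

**Theorem 2:** Let $f$ be convex and differentiable and have a minimizer. Let $d_k=-g_k$, let $\tilde\alpha_k$ satisfy (3), and let $0<\alpha_k\le c\tilde\alpha_k$ with $\sum\alpha_k=\infty$. There is an absolute constant $C$ such that $\{x_k\}$ converges to a minimizer in each of the following cases:

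(a) $c<2\delta$;

(b) $n=1$ and $1\le c<1+\delta$;

(c) $n\ge2$ and $1\le c\le1+\exp(-(C/\delta)^{n/2})$;

(d) $n\ge2$, $\delta=1/2$ and $1\le c\le1+1/(Cn^2)$.

**Proof:** Put $s_k=x_{k+1}-x_k$. It suffices to prove $\sum\|s_k\|^2<\infty$. Indeed, every minimizer $x^*$ satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k(f(x_k)-f(x^*))+\|s_k\|^2.$$

Then $\|x_k-x^*\|$ converges for every minimizer, and $\liminf f(x_k)=f(x^*)$. So some cluster point is a minimizer, and the whole sequence converges to it, as in [6].

By convexity, the step $\alpha_k/c$ satisfies (3). Let $y_k=x_k+s_k/c$ be the corresponding point. If $f(z)\le f(y_k)$, then $g_k^T(z-x_k)\le f(z)-f(x_k)\le-(\delta/c)\alpha_k\|g_k\|^2$. Thus

$$f(z)\le f(y_k)\quad\Longrightarrow\quad s_k^T(z-x_k)\ge\frac\delta c\|s_k\|^2. \tag{11}$$

For such $z$,

$$M_k(z):=\|x_k-z\|^2-\|x_{k+1}-z\|^2=2s_k^T(z-x_k)-\|s_k\|^2\ge\Big(\frac{2\delta}c-1\Big)\|s_k\|^2. \tag{12}$$

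*Case (a).* Sum (12) with $z=x^*$.

*Case (b).* Let $0$ be a minimizer. Every step points toward $0$. Consider two successive steps that change the sign of the iterate. By symmetry, they go from $-u$ to $a$ and from $u'\le a$ to $-a'$, with $u,a,u',a'>0$. Their lengths are $\ell=u+a$ and $\ell'=u'+a'$, and their Armijo points are $y=-u+\ell/c$ and $y'=u'-\ell'/c$.

If $f(y)\le f(y')$, then (11) gives $\delta\ell'/c\le u'-y\le(c-1)\ell/c$. Hence $\ell'\le\ell$ and
$$a'=\ell'-u'\le(1-\delta/c)\ell-y=u-(1+\delta-c)\ell/c.$$
Otherwise (11) gives $y'+u\ge\delta\ell/c$. Since $cy'\le(c-1)a-a'$, we get $a'\le u-(1+\delta-c)\ell$.

Let $a_i$ be the distance to $0$ just after the $i$th sign change, with $a_0=|x_0|$. In both cases $a_{i+1}\le a_{i-1}-(1+\delta-c)a_i/c$. Therefore $\sum|s_k|\le2\sum a_i<\infty$.

*Cases (c) and (d).* Here $c\le2$. Put $\mu=\delta/4$ and $\varepsilon=1-1/c$, so that $\delta/c\ge2\mu$. In case (c), let $A$ be the factor in Lemma 3(i). In case (d), let $A$ be twice the factor $Cn^2$ in Lemma 3(ii). If the constant in the theorem is large enough, then

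$$(1+2A)\varepsilon^2\le\mu^2/4,\qquad\text{and in case (d) also}\quad 2A\varepsilon\le1. \tag{13}$$

We prove by induction on $b-a$ that

$$\sum_{a\le k<b}\|s_k\|^2\le2A\|x_a-z\|^2\quad\text{whenever } f(z)\le f(y_k)\text{ for all }a\le k<b. \tag{14}$$

With $z=x^*$ this finishes the proof. The claim is trivial for $b=a$. Let $b>a$, and translate so that $z=0$.

Define the *records* $a=k_0<\dots<k_{m-1}<b$ by letting $k_{i+1}$ be the first $k>k_i$ with $f(y_k)<f(y_{k_i})$. Put $k_m=b$. The induction hypothesis applies on $[k_i+1,k_{i+1})$ to the point $y_{k_i}$, and $\|x_{k_i+1}-y_{k_i}\|=\varepsilon\|s_{k_i}\|$. With (12) and (13), it gives

$$\sum_{k_i<k<k_{i+1}}\|s_k\|^2\le2A\varepsilon^2\|s_{k_i}\|^2\le\tfrac14\|s_{k_i}\|^2,\qquad \|x_{k_{i+1}}-y_{k_i}\|\le\tfrac\mu2\|s_{k_i}\|. \tag{15}$$

Put $w_a=x_a$ and $K_a=R^n$. For $1\le i\le m$ put $w_{k_i}=y_{k_{i-1}}$ and $K_{k_i}=\{y:f(y)\le f(w_{k_i})\}$. These convex sets decrease and contain $0$.

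Call a record $k$ *long* if $\|x_k-w_k\|\le\mu\|s_k\|$. The record $a$ is long. By (15), the step at a record that is not long is at most half as long as the step at the preceding record. Let $k$ be a long record, and let $k'$ be the next long record, or $b$ if there is none. Then

$$\sum_{k\le l<k'}\|s_l\|^2\le\tfrac54\cdot\tfrac43\|s_k\|^2\le2\|s_k\|^2. \tag{16}$$

For $y\in K_{k'}$, (11) applies to all steps $l\in[k,k')$. Using $\|x_k-w_k\|\le\mu\|s_k\|$, and then the identity in (12) with (16), we obtain

$$\mu\|s_k\|^2\le s_k^T(y-w_k)\le2s_k^T(y-x_k)\le\|x_k-y\|^2-\|x_{k'}-y\|^2+2\|s_k\|^2.$$

Also $2\mu\|s_k\|\le\|x_k\|$ by (11), so $\|w_k\|\le2\|x_k\|$. Thus the long records, followed by $b$, form a $\mu$-chain. Let $Q$ be its sum of squares. By (16), it remains to show $Q\le A\|x_a\|^2$. In case (c) this is Lemma 3(i).

In case (d), (12) says that $M_l(y)+\varepsilon\|s_l\|^2\ge0$ for $y\in K_{k'}$ and $k\le l<k'$. So (16) gives

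$$0\le M_k(y)+\varepsilon\|s_k\|^2\le\|x_k-y\|^2-\|x_{k'}-y\|^2+2\varepsilon\|s_k\|^2.$$

Since $M_k(y)-M_k(y')=2s_k^T(y-y')$, condition (10) holds with $\gamma=2\varepsilon$. The vectors $t_k=y_k-w_k=s_k/c+(x_k-w_k)$ satisfy the other hypotheses of Lemma 3(ii). Hence $Q\le\frac A2\|x_a\|^2+A\varepsilon Q$, and (13) gives $Q\le A\|x_a\|^2$. ■

## 4 Cycles of the Existing Methods

We now bound $c^*$ from above. We say that **$c$ admits a cycle** if, for every $\rho\in(0,1)$, there are a strongly convex $C^\infty$ function with Lipschitz gradient and a starting point for which Algorithm 1 with $c_k\equiv c$ is periodic and never stops. This implies $c^*\le c$.

As in the counterexamples of Bolte and Pauwels [11], we prescribe the iterates first and construct the function afterwards.

**Lemma 4:** Let $c>1$ and $\delta,\rho\in(0,1)$. Let $x_1,\dots,x_N$ satisfy $x_1=-(c-1)x_N$, and put $s_k=x_{k+1}-x_k$ with indices modulo $N$. Suppose that vectors $\bar a_k$ satisfy $\bar a_k^Ts_k=-1$ and

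$$\bar a_k^T(y-x_k)<-\delta/c\qquad(k<N,\ y\in\{0,x_{k+1},\dots,x_N\}). \tag{17}$$

Then there is $\eta>0$ with the following property. Suppose $\|a_k-\bar a_k\|\le\eta$ and $a_k^Ts_k=-1$ for all $k$, and $0<G_{k+1}\le\eta G_k$ for $k<N$. Then some strongly convex $C^\infty$ function with Lipschitz gradient satisfies $\nabla f(x_k)=G_ka_k$, and the inequality
$$f(x_k+ts_k)\le f(x_k)-\delta tG_k$$
holds for $t=1/c$ and fails for all $t\ge1/(c\rho)$.

**Proof:** Put $y_k=x_k+s_k/c$, and note that $y_N=0$. Choose $\nu$ with $\delta/c<\nu<\min\{1/c,\delta/(c\rho)\}$ such that (17) still holds with $-\nu$ on the right. Put $\ell_k(x)=\nu+a_k^T(x-x_k)$.

For small $\eta$, the function $\ell_k$ is negative at $x_j$ for $j>k$ and at $y_j$ for $j\ge k$. For small $\eta$ we also have $G_k\ell_k<G_j(\nu-\delta/c)$ at $x_j$ and $y_j$ for $j<k$. Define

$$F_\sigma(x)=\max\Big\{0,\ \max_k\big[G_k\ell_k(x)-\sigma(2x_k^Tx-\|x_k\|^2)\big]\Big\},\qquad f=F_\sigma*\varphi_\sigma+\sigma\|\cdot\|^2,$$

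where $\varphi_\sigma$ is a smooth even probability density supported in $\sigma B$. The function $f$ is nonnegative, smooth and strongly convex, and its gradient is Lipschitz.

For small $\sigma>0$, we have $f=G_k\ell_k+\sigma\|\cdot-x_k\|^2$ near $x_k$, and $f(y_k)<G_k(\nu-\delta/c)$. This gives the gradients and the inequality at $t=1/c$. For $t\ge1/(c\rho)$ the right side $G_k(\nu-\delta t)$ is negative, so the inequality fails. ■

**Remark 2:** *Suppose that the direction at $x_k$ is $d_k=G_k\|a_k\|^2s_k$ and that, for an integer $m\ge1$,*

$$G_k\|a_k\|^2=c^{-1}\rho^{-(N+1-k)m}. \tag{18}$$

*Then backtracking returns $\tilde\alpha_k=\rho^{(N+1-k)m}$, and the stretched step is exactly $s_k$. In particular, if (17) holds with $\bar a_k=-s_k/\|s_k\|^2$, then $c$ admits a cycle of steepest descent: take $a_k=\bar a_k$ and define $G_k$ by (18) with $m$ large.*

We first treat the modified Fletcher–Reeves direction of [2] and every other direction with $\tau\ne0$.

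**Theorem 3:** If $n\ge2$, $\delta\in(0,1)$ and $0<|\tau|\le1$, then every $c>1$ admits a cycle of period four.

**Proof:** Work in a coordinate plane. Choose $Y>0$ with $Y^2/(4+Y^2)\ge\delta$, and put

$$x_1=(c-1,0),\qquad x_2=(0,Y),\qquad x_3=(-2,0),\qquad x_4=(-1,0).$$

Let $\bar a_1=(1/(c-1),0)$ and $\bar a_k=-s_k/\|s_k\|^2$ for $k=2,3,4$. For $k=1,2,3$, the left side of (17) is at most $-1$, $-Y^2/(4+Y^2)$ and $-1$, respectively. So Lemma 4 applies.

Given positive $G_1,\dots,G_4$, define, with indices modulo 4,

$$p_k=s_k/G_k,\qquad q_k=p_k-\tau p_{k-1},\qquad a_k=-q_k/(q_k^Ts_k).$$

Let $G_2/G_1$, $G_3/G_2$ and $G_4/G_3$ tend to zero. Then $G_kq_k\to s_k$ for $k=2,3,4$, while $G_4q_1\to-\tau s_4$. Since $\tau\ne0$ and $s_4^Ts_1=c(1-c)\ne0$, the $a_k$ are eventually well defined, and $a_k\to\bar a_k$.

To arrange (18), put $G_k=t_k\rho^{-(5-k)m}/(c\|\bar a_k\|^2)$ with $t\in[1/2,2]^4$. For large $m$, the map $t\mapsto(\|\bar a_k\|^2/\|a_k\|^2)_{k=1}^4$ takes this cube continuously into itself. A Brouwer fixed point satisfies (18).

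Take $f$ from Lemma 4, and put $g_k=G_ka_k$ and $d_k=\|g_k\|^2p_k$. Then $g_k^Td_k=-\|g_k\|^2$, and
$$d_k-\tau\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}=\|g_k\|^2q_k$$
is parallel to $g_k$. Thus these directions obey the recurrence (4). Since $s_3$ and $s_4$ are parallel, $g_4$ is parallel to $d_4$, so $d_4=-g_4$. By Remark 2, Algorithm 1 started at $x_4$ runs through the four points forever. ■

We turn to steepest descent. Call nonzero vectors $z_1,\dots,z_N$ **$\nu$-expanding** if their pairwise inner products are nonnegative and the differences $s_k=z_{k+1}-z_k$ satisfy

$$s_k^Tz_j\ge0\quad(j>k),\qquad -s_k^Tz_k\ge\nu\|s_k\|^2>0. \tag{19}$$

**Lemma 5:** Let $\tau=0$, $c>1$ and $\delta/c<\nu\le1/2$. If some $\nu$-expanding sequence satisfies $(c-1)\|z_N\|\ge\|z_1\|$, then $c$ admits a cycle.

**Proof:** Put $z_0=-(c-1)z_N$ and $s_0=z_1-z_0\ne0$. Then $s_0^Tz_j\ge0$ for $j\ge1$, and $-2s_0^Tz_0-\|s_0\|^2=\|z_0\|^2-\|z_1\|^2\ge0$. So (19) also holds for $k=0$. Consequently $s_k^T(y-z_k)\ge\nu\|s_k\|^2$ for $0\le k<N$ and $y\in\{0,z_{k+1},\dots,z_N\}$. Remark 2 applies to $z_0,\dots,z_N$. ■

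The exponent $n/2$ requires a long path on a sphere. Its construction uses a way of merging cycles along a tree, due to Batagelj and Pisanski [16].

**Lemma 6:** Let $d\ge0$ and $0<\eta\le1/100$. There are a number $\ell\in[\eta,\min\{1,C^{d+1}\eta\}]$ and unit vectors $w_1,\dots,w_m\in R^{d+1}$, with $m\ge(C\eta)^{-d}$ and nonnegative pairwise inner products, such that

$$\|w_{k+1}-w_k\|\le\ell,\qquad (w_j-w_k)^T(w_j-w_{k+1})\ge\eta^2/4\quad(j\ge k+2). \tag{20}$$

**Proof:** Write
$$\Delta(u,v;p)=\|p-u\|^2+\|p-v\|^2-\|u-v\|^2=2(p-u)^T(p-v).$$
On the ball of radius $1/10$ in $R^d$, the lift $p\mapsto(p,\sqrt{1-\|p\|^2})$ multiplies squared distances by factors in $[1,100/99]$, and its values have positive inner products. So (20) holds with $\ell=3\eta$ for the lift of any path whose edges $uv$ have length at most $2\eta$ and satisfy $\Delta(u,v;p)\ge\eta^2$ at all other vertices $p$. For $d=0$ take one point, and for $d=1$ take points with spacing $\eta$.

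Let $d\ge2$ and $q=2\lfloor1/(40\eta)\rfloor$. Suppose first that $q^2\ge5^d$. Take a maximal $\eta$-separated set $X$ in the ball of radius $1/20$ in $R^{d-2}$. It has at least $(20\eta)^{2-d}$ points. The balls of radius $\eta$ around them cover a connected set, so a minimum spanning tree of $X$ has edges of length at most $2\eta$. By packing, its degrees are at most $5^d$. For a tree edge $uv$ and any other $p\in X$, one of $\|p-u\|$ and $\|p-v\|$ is at least $\|u-v\|$. Hence $\Delta(u,v;p)\ge\eta^2$.

Let $Z$ be the centered planar $q\times q$ grid with spacing $\eta$. Its edges satisfy the same inequality. Since $\Delta$ is additive over orthogonal coordinates, so do the edges of the product of the tree and the grid.

As $q$ is even, $Z$ has a Hamiltonian cycle. Place a copy of it over each $u\in X$, and color the tree edges properly, using the $q^2$ edges of this cycle as colors. For a tree edge $uv$ of color $ab$, replace the edges $(u,a)(u,b)$ and $(v,a)(v,b)$ by $(u,a)(v,a)$ and $(u,b)(v,b)$. Each replacement merges two cycles. We obtain one cycle through $X\times Z$, with at least $(40\eta)^{-d}$ vertices, and we delete one edge.

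If $q^2<5^d$, then $\ell=1$ is allowed. Lift a maximal $\eta$-separated subset of the ball of radius $1/10$, and order it by always moving to a nearest unvisited point. For $j\ge k+2$ we have $\|w_j-w_k\|\ge\|w_{k+1}-w_k\|$ and $\|w_j-w_{k+1}\|\ge\eta$, which gives (20). ■

**Theorem 4:** Let $\tau=0$. The number $c$ admits a cycle in each of the following cases:

(a) $n=1$ and $c>1+\delta$;

(b) $n\ge2$, $c>\max\{1,2\delta\}$ and $(c-1)(c/\delta-1)^{(n-1)/2}>1$;

(c) $\delta<1/2$, $n\ge n_0$ and $c\ge1+\exp(-e^{an})$, where $a>0$ and $n_0$ depend only on $\delta$;

(d) $n\ge2$, $\delta\le1/C$ and $c\ge1+\exp(-(C\delta)^{-n/2})$, where $C$ is an absolute constant.

**Proof:** (a) Apply Remark 2 to $x_1=1-c$ and $x_2=1$.

(b) Take $r>1$ with $r^2<c/\delta-1$ and $(c-1)r^{n-1}\ge1$. For an orthonormal basis $e_1,\dots,e_n$, the vectors $z_k=r^ke_k$ are $\nu$-expanding with $\nu=1/(1+r^2)$. Apply Lemma 5.

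(c) Let $0<\varepsilon<1$ and $N=\lfloor e^{\varepsilon^2(n-1)/4}\rfloor$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors $v_1,\dots,v_N\in R^{n-1}$ with $|v_i^Tv_j|\le\varepsilon$ for $i\ne j$. Put $u_k=(1,v_k)$, $r=(1+\varepsilon)/(1-\varepsilon)$ and $z_k=r^ku_k$.

For $j>k$ we have $(ru_{k+1}-u_k)^Tu_j\ge0$. As $\varepsilon\to0$, uniformly in $k$ and $n$,
$$(u_k-ru_{k+1})^Tu_k\to1,\qquad \|ru_{k+1}-u_k\|^2\to2.$$
For a small $\varepsilon=\varepsilon(\delta)$ the sequence is therefore $\delta$-expanding. Since $\|z_N\|/\|z_1\|=r^{N-1}$, Lemma 5 gives (c).

(d) Apply Lemma 6 with $d=n-2$ and $\eta^2=640\delta$. Concatenate $\lfloor1/(2\ell^2)\rfloor+1$ orthogonal images of the path, each starting with the vector at which the preceding one ends. Call these copies layers $0,1,\dots$, and denote the whole sequence by $w_1,\dots,w_N$. Then $N\ge m/(2\ell^2)$. Put $t_k=1-i\ell^2\in[1/2,1]$ on layer $i$, and $v_k=(-1)^kt_kw_k$.

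We have $v_k^Tv_{k+1}\le0$, and we claim that for $j>k$,

$$(v_{k+1}-v_k)^T(v_j-v_k)\ge\eta^2/16,\qquad v_{k+1}^T(v_j-v_k)\ge-\ell^2/2. \tag{21}$$

The second inequality follows from $t_j\le t_k$ and $w_k^Tw_{k+1}\ge1-\ell^2/2$. The left side of the first equals
$$(t_kw_k+t_{k+1}w_{k+1})^T\big(t_kw_k-(-1)^{j-k}t_jw_j\big).$$
If $k+1$ begins a new layer, then $w_{k+1}=w_k$ and this is at least $t_k-t_j\ge\ell^2$. Otherwise put $t=t_k=t_{k+1}$. There are three possibilities.

- If $j=k+1$, the expression is at least $1/2$.
- If $j\ge k+2$ is in the same layer, it is at least $t^2(w_k+w_{k+1})^T(w_k-w_j)$. This equals $t^2(w_j-w_k)^T(w_j-w_{k+1})\ge\eta^2/16$.
- If $j$ is in a later layer, it is at least $t\,[t(2-\ell^2/2)-2(t-\ell^2)]\ge\ell^2/2$.

This proves (21).

Put $\gamma=\eta^2/64=10\delta$, $T=\gamma/(2\ell^2)\le1/128$, and $u_k=(1,\sqrt T\,v_k)\in R^n$. On $[-1,1]$, the derivative of $\phi(t)=T^{-1}\ln(1+Tt)$ lies between $1/(1+T)$ and $1/(1-T)$. Since $\|v_k\|^2\ge v_k^Tv_j$ for $j>k$, (21) gives

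$$\phi(\|v_k\|^2)-\phi(v_k^Tv_j)+\phi(v_{k+1}^Tv_j)-\phi(v_{k+1}^Tv_k)\ge\frac{4\gamma}{1+T}-\frac{T\ell^2}{1-T^2}\ge\gamma. \tag{22}$$

Define
$$r_k=e^{-T\gamma}\frac{\|u_k\|^2}{u_k^Tu_{k+1}},\qquad z_k=r_1\cdots r_{k-1}u_k.$$
Inequality (22) says that $r_ku_{k+1}^Tu_j\ge u_k^Tu_j$ for $j>k$. Moreover $e^{T/8}\le r_k\le1+3T$, and

$$(u_k-r_ku_{k+1})^Tu_k=\|u_k\|^2(1-e^{-T\gamma})\ge5T\delta,\qquad \|r_ku_{k+1}-u_k\|^2\le5T.$$

So the sequence is $\delta$-expanding. Its growth satisfies

$$\ln\frac{\|z_N\|}{\|z_1\|}\ge\frac{TN}8-1\ge\frac{\gamma m}{32\ell^4}-1\ge(C\delta)^{-n/2}-1.$$

For $\delta$ below an absolute constant, the term $-1$ is absorbed by enlarging $C$. Lemma 5 completes the proof. ■

We can now state the main theorem.

**Theorem 5:** There is an absolute constant $C$ such that the critical multiplier $c^*=c^*(n,\delta,\tau)$ has the following properties.

1. If $n=1$, then $c^*=1+\delta$.
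2. If $n\ge2$ and $\tau\ne0$, then $c^*=1$.
3. If $n\ge2$ and $\tau=0$, then $c^*>1$, and

$$\begin{aligned}
&2\delta\le c^*\le\delta+\delta(2\delta-1)^{-2/(n-1)} &&\text{for }\delta>1/2,\\
&\frac1{Cn^2}\le c^*-1\le\frac{C\ln n}{n} &&\text{for }\delta=1/2,\\
&\ln\ln\frac1{c^*-1}=\Theta(n)\ \text{ as } n\to\infty &&\text{for fixed }\delta<1/2,\\
&\Big(\frac1{C\delta}\Big)^{n/2}\le\ln\frac1{c^*-1}\le\Big(\frac C\delta\Big)^{n/2} &&\text{for }\delta\le1/C.
\end{aligned}$$

In particular, $c^*(n,\delta,0)\to\max\{1,2\delta\}$ as $n\to\infty$.

**Proof:** When $d_k=-g_k$, Assumptions 1 and 2 keep $\alpha_k$ away from zero. So the lower bounds on $c^*$ follow from Theorems 1 and 2. The upper bounds follow from Theorems 3 and 4 and Remark 1. For $\delta>1/2$, the stated upper bound satisfies the conditions of Theorem 4(b). For $\delta=1/2$, those conditions hold with $c=2$ for every $n\ge2$, and with $c=1+2(\ln n)/n$ for large $n$. ■

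## 5 Final Remarks

In dimension at least two, steepest descent is the only member of the family (4) that tolerates a multiplier above 1 on the whole class of convex problems in Assumption 1. Its tolerance changes abruptly at $\delta=1/2$. These are worst-case statements with no bound on the condition number, and the cycling functions are very ill-conditioned.

Two points remain open for $\tau=0$. At $\delta=1/2$, the order of $c^*-1$ is located only between $n^{-2}$ and $(\ln n)/n$. For $\delta>1/2$, we have not decided whether $c^*>2\delta$ in every dimension.
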